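\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\id}{\operatorname{idealSc}}
\newcommand{\score}{\operatorname{sc}}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}
\begin{document}
\title{How Much Can Steem Curate?\\ Distortion and Capacity under Honest Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Steemit ranks posts by stake-weighted votes, which are paid for out of a slowly regenerating budget. Kiayias, Livshits, Monteoliva Mosteiro and Thyfronitis Litos modelled this process with real-valued vote weights. They showed that, with Steem's parameters, their honest voters always produce the right ranking if and only if stakes are equal and there are at most 70 posts. We strengthen this theorem in the same model, for arbitrary positive stakes. First, we bound from both sides the factor by which the top post can fall short of the best one. With Steem's parameters this factor is finite exactly up to 23,999 posts. Second, we determine to within one post how many posts can be ranked exactly by any honest protocol in which a voter sees only her own opinions and the order of the feed. With Steem's parameters and an unchanged ledger, an explicit protocol ranks 23,999 posts exactly, whereas no such protocol always finds even the best of 24,001 posts.
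\end{abstract}

\section{Introduction}
A platform without moderators must rely on its readers to decide what appears on its front page. Steemit does so with votes recorded on the Steem blockchain. The effect of a vote depends on the voter's stake and on her \emph{Voting Power}, a budget that each vote lowers and that time restores. These devices limit the influence of fake and hyperactive accounts. They also mean that two votes expressing the same opinion may count differently.

Kiayias et al.~\cite{puff} formalized this process. In their model $N$ players vote on $M$ posts during $R$ rounds. A vote of weight $w$ cast with Voting Power $v$ costs $avw+b$, and each round restores $\rho$. An honest player looks at the $k$ highest posts she has not yet voted for and votes for her favourite, using her opinion of it as the weight. Their main theorem is a dichotomy. If all stakes are equal and
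\begin{equation}\label{eq:old}
R-1\ge (M-1)\left\lceil (a+b)/\rho\right\rceil ,
\end{equation}
then the final list is sorted by total opinion. Otherwise some input puts a wrong post on top. For Steem, \eqref{eq:old} means $M\le 70$.

The dichotomy leaves two questions open. It does not say how much worse than the best post the wrong one can be. Nor does it say whether the failure is forced by the ledger or caused by one particular way of voting.

\medskip\noindent\textbf{Our Contributions.}
We address both questions in the model of~\cite{puff}. Throughout, all players follow the protocol, stakes are positive, weights are real numbers and $0<b<1/2$.
\begin{itemize}
\item[i)] For the voters of~\cite{puff} we bound the \emph{distortion}, the worst ratio between the worth of the best post and that of the top post (Theorem~\ref{thm:dist}). The upper bounds hold for every attention span $k$. Where \eqref{eq:old} fails, the lower bounds need $M>k$, and one of them needs many players. With Steem's parameters, equal stakes and $k=10$, the worst distortion over all $N$ is below $1.005$ for 71 posts, between $11.3$ and $13.2$ for 1,000 posts, and between $1001$ and $1016$ for 20,000 posts. It is infinite exactly when $M\ge 24{,}000$.
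\item[ii)] We give another honest protocol for the same ledger. It sorts the whole list correctly, for any stakes and with attention span one, whenever
\begin{equation}\label{eq:new}
M\le R\qquad\text{and}\qquad Mb<1+(R-1)\rho
\end{equation}
(Theorem~\ref{thm:cap}). For Steem this raises 70 posts to 23,999 and removes the need for equal stakes.
\item[iii)] We show that \eqref{eq:new} is optimal to within one post among all protocols in which a player sees only her own opinions and the order of the feed (Theorem~\ref{thm:cap}). This holds even if only the top post must be right and the players are adaptive, with unlimited attention and computation.
\end{itemize}

\section{Related Work}
The closest work is that of Kiayias et al.~\cite{puff}, to whom the model, the notion of convergence and the threshold \eqref{eq:old} are due. Our lower bounds on distortion build on the idea behind their counterexamples, in which a good post is supported by poor or depleted voters. We know of no later strengthening of their theorem. Earlier models of user-generated content and its curation include those of Ghosh and McAfee~\cite{ghosh} and of Askalidis and Stoddard~\cite{askalidis}. Li and Palanisamy~\cite{li} study the deployed Steemit platform empirically.

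Distortion was introduced to social choice by Procaccia and Rosenschein~\cite{procaccia}; see~\cite{survey} for a survey. There the loss usually arises because voters report rankings, perhaps with a few numerical values~\cite{amanatidis}. In our setting voters may report a number for every post, and the loss comes from the way the ledger discounts these numbers.

Our impossibility proof combines two classical ideas. One is to use Ramsey's theorem to find inputs on which an arbitrary algorithm depends only on order relations, as done by Yao~\cite{yao} and by Moran, Snir and Manber~\cite{moran}. The other is to bound the number of real-valued messages by a dimension count, as Abelson~\cite{abelson} did for smooth protocols. The Ramsey step lets us count dimensions without assuming any continuity.

\section{Model}
We recall the model of~\cite{puff} in shorter notation. We write $[n]=\{1,\dots,n\}$ and assume $N,M,R\ge2$.

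\subsection{Post list}
\begin{definition}[Posts and ideal scores]
Posts are labelled $1,\dots,M$ by their initial positions. An input assigns to each player $i\in[N]$ and post $p\in[M]$ a \emph{likability} $l_{ip}\in[0,1]$. The \emph{ideal score} of $p$ is $\id(p)=\sum_i l_{ip}$.
\end{definition}

\begin{definition}[Approximately ideal order]
Let $t\in[M]$ and $D\ge1$. An ordering $\mathcal P$ of the posts is \emph{$(t,D)$-ideal} if
\[
\id(\mathcal P[j])\le D\cdot\id(\mathcal P[u])\qquad\text{whenever }u\le t\text{ and }u<j\le M .
\]
\end{definition}
For $D=1$ this says that the first $t$ positions hold $t$ best posts in the right order. This is how $t$-ideal order is used in the proofs of~\cite{puff}, although the definition displayed there compares only the first $t$ posts with each other.

\subsection{Post Voting System}
We separate the ledger, which processes votes, from the protocol that tells players how to vote.

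\begin{definition}[Steem ledger]
The public parameters are $N,M,R$, numbers $a>0$ and $0<b<1/2$ with $a+b<1$, a regeneration rate $\rho\in(0,1]$, and stakes $s_1,\dots,s_N>0$. Initially every post has score $0$ and every player has Voting Power $1$. In each of the $R$ rounds, every player $i$ reads the list, her Voting Power $v$ is replaced by $\min\{1,v+\rho\}$, and she abstains or votes for one post with a weight $w\in[0,1]$. The \emph{cost} of the vote is
\[
c=\min\{v,\;avw+b\}.
\]
Her Voting Power drops by $c$ and the score of the post grows by $s_ic$. At the end of the round the list is sorted by decreasing score.
\end{definition}

\begin{definition}[Steemit system]
The Steemit system with attention span $k\ge1$ is the Steem ledger with the following protocol. If $M\le R$, every player votes in the rounds
\[
r_j=1+\lfloor (j-1)G\rfloor\quad(j\in[M]),\qquad\text{where }G=\frac{R-1}{M-1}.
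\]
If $M>R$, she votes in every round. Her \emph{window} consists of the $k$ highest posts she has not voted for, or all such posts if fewer remain. She votes for the post in her window that she likes most, with its likability as the weight.
\end{definition}

\begin{remark}
Posts of equal score keep their previous order, and a player who likes several posts equally takes the highest one. The cap on Voting Power follows the text and proofs of~\cite{puff}; the pseudocode there has $\max$ in place of $\min$. The parameters given there for Steem are $a=0.02$, $b=10^{-4}$, $\rho=1/144000$ and $R=201600$.
\end{remark}

\begin{definition}[Distortion and convergence]
The \emph{$t$-distortion} $D_t$ of a protocol is the least $D\ge1$ such that, when all players follow it, the final list is $(t,D)$-ideal on every input. It is $\infty$ if there is no such $D$. The protocol \emph{$t$-converges} if $D_t=1$.
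\end{definition}

Clearly $D_1\le\dots\le D_M$. Let $\kappa=\smax/\smin$ be the ratio of the largest stake to the smallest. For $M\le R$ put
\[
h=\lfloor G\rfloor\rho-b,\qquad \bar h=G\rho-b,\qquad H=\lceil G\rceil\rho-b .
\]
These measure the regeneration between two votes, net of the fee $b$, and $H-h\le\rho$. Condition \eqref{eq:old} is equivalent to $h\ge a$. We also need
\[
z=\min_{1\le u\le j\le M}\bigl\{1+(r_j-r_u)\rho-(j-u)b\bigr\}.
\]
When $z\ge b$, it is the lowest Voting Power at which a player who uses only weight $0$ casts a vote. Finally, let
\[
F_n(\xi,\eta)=\frac{\xi}{\eta}+\Bigl(1-\frac{\xi}{\eta}\Bigr)(1-\eta)^n ,
\]
the result of applying $y\mapsto\xi+(1-\eta)y$ to $y=1$ a total of $n$ times.

\begin{theorem}\label{thm:dist}
Consider the Steemit system and let $n=M-k-1$. In Statements 1--3 assume $M\le R$. For the lower bounds in Statements 2 and 3 assume also $M>k$.
\begin{enumerate}
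\item If $h\ge a$, then $D_1=D_M=\kappa$.
\item If $\frac{ab}{1-a}\le h<a$, then
\begin{enumerate}
\item $\kappa/F_n(H,a)\le D_M\le \kappa/F_{M-1}(h,a)$;
\item $D_1\le\kappa\bigl(F_{M-1}(a,h)+k(k-1)(a-h)\bigr)$;
\item if $H\le a$, the supremum of $D_1$ over all $N$ and all stake vectors of ratio $\kappa$ is at least $\kappa F_n(a,H)$.
\end{enumerate}
\item If $z>b$, then
\[
\frac{\kappa}{\theta}\le D_1\le\frac{\kappa}{z}\Bigl(1+M\,\frac{az+b}{z-b}\Bigr),
\quad\text{where }\theta=\max\Bigl\{\frac{b}{1-a},\frac{1+(n+1)\bar h}{1+na}\Bigr\}.
\]
\item If $M>R$, or if $M\le R$ and $z<b$, then $D_1=\infty$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Sketch.}
Although the list keeps changing, a player's window depends only on her own earlier votes. We may therefore analyse one player at a time. Her vote understates her opinion only if she has spent Voting Power on other posts. We bound the understatement by a linear combination of that spending and sum over the players. No post attracts more stake-weighted spending than the winner, which gives the upper bounds on $D_1$. For the lower bounds we drain the supporters of a good post while keeping every other post just below a weak one. See Appendix~\ref{app:dist} for the full proof.

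\begin{remark}
If $M-1$ divides $R-1$, then $H=h$ and the bounds in 2(b) and 2(c) differ by at most $\kappa k^2a$, however large $M$ is.
\end{remark}

We now allow other protocols. Some limit on what players know is needed, since players who knew all likabilities could find the best post without voting.

\begin{definition}[Private protocol]
A protocol is \emph{private} if each ballot is a function of the public parameters, the round, the player's identity, her own likabilities and the orderings of labels she has read so far.
\end{definition}
The Steemit protocol is private. In general a private protocol may inspect the whole list and may vote for a post repeatedly. As in~\cite{puff}, the feed reveals the order of the posts and not their scores. Put
\[
B=1+(R-1)\rho,\qquad M^*=\min\{R,\ \lceil B/b\rceil-1\},
\]
so that $M^*$ is the largest $M$ satisfying \eqref{eq:new}.

\begin{theorem}\label{thm:cap}
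Consider the Steem ledger with any $N\ge2$ and any positive stakes.
\begin{enumerate}
\item If $M\le M^*$, then the private protocol of Appendix~\ref{app:proc} $M$-converges. In it, a player votes once for each post and looks only at the highest post she has not voted for.
\item If $M\ge M^*+2$, then no private protocol $1$-converges. The same holds for randomized private protocols that must succeed with probability one on every input.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Sketch.}
A player knows her stake and her Voting Power, so she can divide both out of her weight. If all players also scale their weights by a small common factor, each vote costs little more than $b$. Conversely, Ramsey's theorem gives a grid of inputs on which the sequence of lists depends only on coordinatewise comparisons between two players' inputs. On this grid a correct protocol must vary one player's spending in $M-1$ independent directions. Each direction requires a separate vote that costs at least $b$. See Appendix~\ref{app:cap} for the full proof.

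\begin{corollary}\label{cor}
With Steem's parameters, any $N\ge2$, any positive stakes and any attention span, the Steemit system has finite $1$-distortion if and only if $M\le23{,}999$. For these $M$ some private protocol $M$-converges. For $M\ge24{,}001$ no private protocol $1$-converges.
\end{corollary}
\begin{proof}
Here $B/b=23999.93\ldots$, so $M^*=23{,}999$. Let $M\le R$ and $Z=B-(M-1)b=1+(M-1)\bar h$. Since $r_j-r_u>(j-u)G-1$,
\begin{equation}\label{eq:z}
\min\{1,Z\}-\rho\le z\le Z .
\end{equation}
If $M\le23{,}999$, then $Z>1.9b$ and $\rho<0.1b$, so $z>b$. If $M\ge24{,}000$, then $z\le Z<b$. Now apply the two theorems. \qed
\end{proof}

\section{Numerical Evaluation}
Table~\ref{tab} evaluates the bounds of Theorem~\ref{thm:dist} for Steem's parameters and $k=10$, the attention span used in the simulations of~\cite{puff}. Statement 1 covers $M\le70$ and Statement 2 covers $71\le M\le13{,}440$. For $M=71$ and $M=100$ the upper bound on $D_1$ is the one on $D_M$. The row $M=20{,}000$ uses Statement 3 and \eqref{eq:z}.

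\begin{table}[ht]
\centering
\caption{Bounds on the supremum of the distortion over $N$, for equal stakes. For the supremum over stake vectors of ratio $\kappa$, multiply each entry by $\kappa$.}\label{tab}
\setlength{\tabcolsep}{9pt}
\begin{tabular}{r|cc|cc}
$M$ & $D_1\ge$ & $D_1\le$ & $D_M\ge$ & $D_M\le$\\\hline
$\le70$ & 1 & 1 & 1 & 1\\
71 & 1.0035 & 1.0041 & 1.0035 & 1.0041\\
100 & 1.30 & 1.35 & 1.33 & 1.35\\
1,000 & 11.3 & 13.2 & 15.3 & 15.5\\
10,000 & 160 & 169 & 436 & 515\\
20,000 & 1001 & 1016 & 1001 & --\\
$\ge24{,}000$ & $\infty$ & $\infty$ & $\infty$ & $\infty$
\end{tabular}
\end{table}

The failure at 71 posts thus costs less than half a percent. The worst-case loss becomes large only for much longer lists. By Corollary~\ref{cor}, whenever the loss at the top is finite, a change of protocol removes it entirely.

\section{Summary and Future Work}
We have quantified the loss of the Steemit system beyond the threshold of~\cite{puff}, and we have located the limit of exact curation by private protocols to within one post. That limit is set by the number of rounds, the regeneration rate and the fee $b$. It does not depend on $a$ or on the stakes.

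Our results concern honest players. The new protocol asks rich players to forgo influence, and we do not claim that it is an equilibrium. Both parts of Theorem~\ref{thm:cap} also use the unlimited precision of the model: the protocol needs very small weights when $M$ is near $M^*$, and the impossibility proof needs very close likabilities. It would be useful to know the capacity at a fixed precision. We also leave open whether $D_1$ is finite when $z=b$, and the full classification of the case $M=M^*+1$ (see Remark~\ref{rem:gap}).

\appendix
\section{Proof of Theorem~\ref{thm:dist}: Steemit distortion}\label{app:dist}
We call the $j$-th voting round \emph{step} $j$. For a fixed player, let $q_j$, $w_j$ and $c_j$ be the post, weight and cost of her $j$-th vote, and let $v_j$ be the Voting Power with which she casts it. Then $v_1=1$ and
\begin{equation}\label{eq:dyn}
v_{j+1}=\min\{1,\ v_j-c_j+(r_{j+1}-r_j)\rho\}.
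\end{equation}
The vote is \emph{exhausting} if $c_j=v_j$. It is \emph{prompt} if $q_j=j+k-1$, and \emph{late} otherwise.

\begin{lemma}\label{lem:window}
In the Steemit system the following hold for every player.
\begin{enumerate}
\item[(i)] Her window at step $j$ is $[\min\{M,j+k-1\}]\setminus\{q_1,\dots,q_{j-1}\}$.
\item[(ii)] If her $j$-th vote is late, then $w_u\ge w_j$ for all $u\le j$.
\item[(iii)] If $k<M\le R$ and she gives likability $0$ to posts $1,\dots,k$, then she votes for each post $p$ of positive likability at step $p-k+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By induction, all votes cast before step $j$ went to posts with labels at most $j+k-2$. Posts with larger labels have score $0$ and are still in their initial positions. So the first $\min\{M,j+k-1\}$ positions hold exactly the posts with labels up to that number. The player has voted for $j-1$ of them, and the others form her window.

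(ii) Let $\lambda_u$ be the largest likability left in her step-$u$ window once $q_u$ is removed, or $0$ if nothing is left. Then $\lambda_u\le w_u$. At the next step at most one post enters and a most liked post is removed, so $\lambda_{u+1}\le\lambda_u$. A late vote at step $j\ge2$ goes to a post left over from step $j-1$. Hence $w_j\le\lambda_{j-1}\le\lambda_u\le w_u$ for $u<j$.

(iii) She votes for every post. Since $w_1=0$, all her late votes have weight $0$ by (ii). \qed
\end{proof}

\begin{lemma}\label{lem:budget}
Under any protocol, let a player vote in rounds $\tau_1<\tau_2<\cdots$. For $u\le j$,
\[
v_j\le 1+(\tau_j-\tau_u)\rho-(c_u+\dots+c_{j-1}),
\]
with equality if $u$ is the last index up to $j$ with $v_u=1$. Her costs sum to at most $B$.
\end{lemma}
\begin{proof}
Iterate \eqref{eq:dyn} with $\tau$ in place of $r$. For the stated $u$, which exists because $v_1=1$, the cap is not reached at votes $u+1,\dots,j$. For the last claim take $u=1$, let $j$ be her last vote, and use $c_j\le v_j$. \qed
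\end{proof}

Let $S=\sum_is_i$, let $\score(p)$ be the final score of $p$, and put $X(p)=(\score(p)-bS)/a$. The final list is sorted by $X$, and we call its top post $p^*$. A vote of weight $w$ costs at most $aw+b$, so
\begin{equation}\label{eq:X}
X(p)\le\smax\id(p)\qquad\text{for all }p .
\end{equation}
In the constructions below, the \emph{rich} and the \emph{poor} player are two distinct players with stakes $\smax$ and $\smin$. Unspecified likabilities are $0$.

\subsection*{Statement 1}
Since $h\ge a$, \eqref{eq:dyn} gives $v_j=1$ for all $j$. Thus $X(p)=\sum_is_il_{ip}\ge\smin\id(p)$, and \eqref{eq:X} yields $D_M\le\kappa$. If $\kappa>1$, let the poor player give likability $1$ to post 2 and the rich player give $\omega\in(1/\kappa,1]$ to post 1. Post 1 wins, so $D_1\ge1/\omega$. Let $\omega$ tend to $1/\kappa$.

\subsection*{Statement 2(a)}
Put $\nu_j=F_{j-1}(h,a)$. This sequence decreases from $1$, stays above $h/a\ge b/(1-a)$, and satisfies $\nu_{j+1}=(1-a)\nu_j+h$. If $v_j\ge\nu_j$, then $av_j+b\le v_j$, so $c_j=av_jw_j+b$ and $v_{j+1}\ge\min\{1,(1-a)v_j+h\}\ge\nu_{j+1}$. By induction,
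\begin{equation}\label{eq:nu}
v_j\ge\nu_j\quad\text{and}\quad c_j=ax_j+b\quad\text{for all }j,\qquad\text{where }x_j=v_jw_j .
\end{equation}
So $X(p)$ is the stake-weighted sum of the values $x_j$ of the votes for $p$. In particular $X(p)\ge\nu_M\smin\id(p)$, which with \eqref{eq:X} gives $D_M\le\kappa/\nu_M$.

For the lower bound we may assume $F_n(H,a)<\kappa$. The poor player gives likability $1$ to posts $k+1,\dots,M$. By Lemma~\ref{lem:window}(iii) she votes for them at steps $2,\dots,n+2$. We have $v_2\le1$ and $v_{j+1}\le(1-a)v_j+H$ for $2\le j\le n+1$, so $X(M)\le\smin F_n(H,a)$. The rich player gives post 1 a likability $\omega\in(F_n(H,a)/\kappa,1]$ and votes for it at step 1. Then $X(1)=\smax\omega>X(M)$, so $D_M\ge1/\omega$. Let $\omega$ tend to $F_n(H,a)/\kappa$.

\subsection*{Statement 2(b)}
Let $\beta_m=(a-h)(1-h)^m$ for $m\ge0$, a decreasing sequence. Fix a player and put $d_j=1-v_j$. Since $d_j+x_j\le1$, equations \eqref{eq:dyn} and \eqref{eq:nu} give
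\[
d_{j+1}\le\max\{0,\ d_j+ax_j-h\}\le(1-h)d_j+(a-h)x_j .
\]
Direct substitution shows $1-\nu_{j+1}=(1-h)(1-\nu_j)+(a-h)\nu_j$. Unrolling both recurrences,
\begin{equation}\label{eq:deficit}
d_j\le\sum_{u<j}\beta_{j-1-u}\,x_u,\qquad 1-\nu_j=\sum_{u<j}\beta_{j-1-u}\,\nu_u .
\end{equation}
These coefficients are attached to steps. To sum over players we need coefficients attached to posts. Fix a post $p$ and define, for $q\ne p$,
\[
\pi(q)=\begin{cases}p-1-q&\text{if }q<p,\\ q-2&\text{if }q>p,\end{cases}
\qquad\mu_q=\beta_{\pi(q)} .
\]
The map $\pi$ is a bijection onto $\{0,\dots,M-2\}$, so
\begin{equation}\label{eq:mu}
1+\sum_{q\ne p}\mu_q=F_{M-1}(a,h).
\end{equation}

Suppose the player votes for $p$ at step $j$. We first show that
\begin{equation}\label{eq:rearr}
\sum_{u<j}(\beta_{j-1-u}-\mu_{q_u})f_u\le(k-1)\beta_0
\quad\text{if }1\ge f_1\ge\dots\ge f_{j-1}\ge0 .
\end{equation}
By Lemma~\ref{lem:window}(i), the labels $p,q_1,\dots,q_{j-1}$ are at most $j+k-1$. So $\pi(q_1),\dots,\pi(q_{j-1})$ are distinct integers in $[0,j+k-3]$. Hence $\sum_{u\le m}\mu_{q_u}\ge\sum_{u\le m}\beta_{j+k-2-u}$ for every $m<j$, and summation by parts gives $\sum_{u<j}\mu_{q_u}f_u\ge\sum_{u<j}\beta_{j+k-2-u}f_u$. The left side of \eqref{eq:rearr} is therefore at most
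\[
\sum_{m\ge0}(\beta_m-\beta_{m+k-1})=\sum_{m=0}^{k-2}\beta_m\le(k-1)\beta_0 .
\]

Next we claim that
\begin{equation}\label{eq:key}
w_jd_j\le\sum_{u<j}\mu_{q_u}x_u+(k-1)\beta_0\,x_1 .
\end{equation}
\begin{itemize}
\item Suppose vote $j$ is prompt, so $p=j+k-1$. For $u<j$ we have $q_u\le u+k-1<p$, and thus $\pi(q_u)\ge j-1-u$, with equality if vote $u$ is prompt. So $\beta_{j-1-u}-\mu_{q_u}$ is nonnegative, and it vanishes unless vote $u$ is late. If vote $u$ is late, Lemma~\ref{lem:window}(ii) gives $x_u\le w_u\le w_1=x_1$. By \eqref{eq:deficit} and \eqref{eq:rearr} with $f_u=1$,
\[
d_j-\sum_{u<j}\mu_{q_u}x_u\le x_1\sum_{u<j}(\beta_{j-1-u}-\mu_{q_u})\le(k-1)\beta_0\,x_1 .
\]
As $w_jd_j\le d_j$, this proves \eqref{eq:key}.
\item Suppose vote $j$ is late. Lemma~\ref{lem:window}(ii) and \eqref{eq:nu} give $x_u\ge w_j\nu_u$ for $u\le j$, and in particular $x_1\ge w_j$. By \eqref{eq:deficit} and \eqref{eq:rearr} with $f_u=\nu_u$,
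\[
w_jd_j\le w_j(1-\nu_j)\le\sum_{u<j}\mu_{q_u}w_j\nu_u+(k-1)\beta_0\,w_j ,
\]
which again proves \eqref{eq:key}.
\end{itemize}

The player's likability for $p$ is $w_j=x_j+w_jd_j$. We insert \eqref{eq:key}, multiply by her stake and sum over all players. The coefficients $\mu_q$ do not depend on the player, and every first vote goes to a post with label at most $k$. Therefore
\begin{align*}
\smin\id(p)&\le X(p)+\sum_{q\ne p}\mu_qX(q)+(k-1)\beta_0\sum_{q\le\min\{k,M\}}X(q)\\
&\le\bigl(F_{M-1}(a,h)+k(k-1)(a-h)\bigr)X(p^*),
\end{align*}
where we used \eqref{eq:mu}. Applying \eqref{eq:X} to $p^*$ completes the proof.

\subsection*{Statement 2(c)}
For an integer $L\ge1$ define $m_0=L$ and $m_{u+1}=\lfloor aL+(1-H)m_u\rfloor$. Since $0<H\le a<1$, induction gives $m_u\le aL/H$, and hence $m_{u+1}\ge m_u$. Also $m_n/L\to F_n(a,H)$ as $L\to\infty$.

Take $L+1$ players of stake $\kappa$, each giving likability $1/\kappa$ to post 1. They vote for it at step 1, so $X(1)=L+1$ and $\id(1)=(L+1)/\kappa$. Take $m_n$ further players of stake $1$. For $0\le u\le n$, the first $m_u$ of them give likability $1$ to post $k+1+u$. By Lemma~\ref{lem:window}(iii) they vote for it at step $u+2$. If $V_u$ is their total Voting Power at that step, then $X(k+1+u)=V_u$. We have $V_0\le L$, and $V_u\le L$ implies
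\[
V_{u+1}\le(1-a)V_u+Hm_u+(m_{u+1}-m_u)\le(1-a)L+aL=L .
\]
So post 1 wins, while $\id(M)=m_n$. Thus $D_1\ge\kappa m_n/(L+1)$, which tends to $\kappa F_n(a,H)$.

\subsection*{Statement 3}
We begin with the upper bound. Votes may now be exhausting and may cost less than $b$. Fix a player and put $e_j=c_j-b$ and $E_j=e_1+\dots+e_j$, with $E_0=0$. We show by induction on $j$ that
\begin{equation}\label{eq:E}
v_j\ge z-E_{j-1},\qquad E_j\ge0,\qquad E_j\ge z-b\ \text{ if vote $j$ is exhausting}.
\end{equation}
The equality case of Lemma~\ref{lem:budget} gives $v_j\ge z-(E_{j-1}-E_{u-1})$ for some $u\le j$, and $E_{u-1}\ge0$. This is the first inequality. If vote $j$ is exhausting, then $E_j=E_{j-1}+v_j-b\ge z-b>0$. Otherwise $e_j=av_jw_j\ge0$, so $E_j\ge0$.

Let $\gamma=(az+b)/(z-b)$, and note that $\gamma\ge a$. We claim that
\begin{equation}\label{eq:gamma}
azw_j\le e_j+\gamma E_M\qquad\text{for all }j .
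\end{equation}
If no vote of the player is exhausting, then $E$ is nondecreasing and $azw_j\le a(v_j+E_{j-1})w_j\le e_j+aE_M$. Otherwise $E_M\ge z-b$, because $E$ does not decrease after her last exhausting vote. Then $azw_j-e_j\le az+b\le\gamma E_M$.

Apply \eqref{eq:gamma} to each player's vote for a post $p$, multiply by $s_i/a$ and sum. This gives
\[
z\,\smin\id(p)\le X(p)+\gamma\sum_qX(q)\le(1+\gamma M)X(p^*),
\]
and \eqref{eq:X} yields the upper bound.

For the lower bound we may assume $\theta<\kappa$. Define weights recursively by $w_1=0$ and $w_j=\min\{1,\theta/v_j\}$ for $2\le j\le n+2$, where $v_j>0$ is given by \eqref{eq:dyn}. For these $j\ge2$ the poor player gives likability $w_j$ to post $j+k-1$. By Lemma~\ref{lem:window}(iii), her first $n+2$ votes have exactly these weights. Each of her votes costs at most $a\theta+b$.

Suppose that $v_j>\theta$ for all $2\le j\le n+2$. Since $\theta\ge a\theta+b$, each of these votes costs exactly $a\theta+b$. Her first vote costs $b$, so Lemma~\ref{lem:budget} gives
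\[
v_{n+2}\le1+(n+1)G\rho-b-n(a\theta+b)=1+(n+1)\bar h-na\theta\le\theta,
\]
a contradiction. Hence some $w_j$ equals $1$, and some post has ideal score $1$.

Let the rich player give likability $\omega\in(\theta/\kappa,1]$ to post 1. All players vote for post 1 at step 1, so $X(1)=\smax\omega>\smin\theta\ge X(q)$ for every $q\ne1$. Thus $D_1\ge1/\omega$. Let $\omega$ tend to $\theta/\kappa$.

\subsection*{Statement 4}
We first find a post $p\ne1$ and a number $\zeta<b$ such that a player who votes in the order of the labels spends at most $\zeta$ on $p$, whatever her weights. If $M>R$, take $p=M$ and $\zeta=0$. If $M\le R$ and $z<b$, let $\zeta_j$ be the Voting Power at step $j$ of a player who uses only weight $0$. If all $\zeta_j$ were at least $b$, all her costs would equal $b$, and Lemma~\ref{lem:budget} would give $z\ge b$. So $\zeta_p<b$ for some $p\ge2$. The quantity $v_j-c_j=\max\{0,(1-aw_j)v_j-b\}$ is nondecreasing in $v_j$ and nonincreasing in $w_j$. Hence every player has $c_p\le v_p\le\zeta_p$, and we take $\zeta=\zeta_p$.

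For small $\epsilon>0$ put $l_{1p}=\epsilon$, and $l_{iq}=\epsilon^2/q$ for all other pairs $(i,q)$. Players $2,\dots,N$ vote in the order of the labels, by Lemma~\ref{lem:window}(i). Player 1 votes for post 1 at step 1 or 2, with Voting Power at least $1-b-a\epsilon\ge b$. Thus, for small $\epsilon$,
\[
\score(p)\le s_1(b+a\epsilon)+(S-s_1)\zeta<bS\le\score(1).
\]
So $p^*\ne p$. Since $\id(p)\ge\epsilon$ and $\id(p^*)\le N\epsilon^2$, letting $\epsilon\to0$ gives $D_1=\infty$. \qed

\section{Proof of Theorem~\ref{thm:cap}: Steem capacity}\label{app:cap}
\subsection*{Statement 1}
We use the constants $\bar c,\lambda$ and the rounds $\tau_j$ of Appendix~\ref{app:proc}. As $Mb<B$ and $b<1/2$, we have $\bar c>b$ and $\lambda>0$. As $M\le R$ and $M\bar c\le B$, we have $\tau_M\le R$. We claim that the $\tau_j$ increase strictly and that
\begin{equation}\label{eq:sched}
1+(\tau_j-\tau_u)\rho-(j-u)\bar c\ge\bar c\qquad\text{for }u\le j .
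\end{equation}
\begin{itemize}
\item If $\bar c\le\rho$, then $(j\bar c-1)/\rho\le j-1$. So $\tau_j=j$, and the left side of \eqref{eq:sched} is at least $1$.
\item If $\bar c>\rho$, both terms of the maximum defining $\tau_j$ increase strictly with $j$. Moreover $\bar c+\rho<1$, so
\[
(\tau_u-1)\rho\le\max\{(u-1)\rho,\ u\bar c-1+\rho\}\le(u-1)\bar c .
\]
Subtracting this from $(\tau_j-1)\rho\ge j\bar c-1$ gives \eqref{eq:sched}.
\end{itemize}

We show by induction that the $j$-th vote of player $i$ goes to post $j$, has a valid weight, and costs
\[
c_j=b+\lambda\,\frac{\smin}{s_i}\,l_{ij}\le\bar c .
\]
Before round $\tau_j$, every player has voted for exactly the posts $1,\dots,j-1$. The other posts have score $0$ and are in their initial order, so the highest of them is $j$. The equality case of Lemma~\ref{lem:budget} and \eqref{eq:sched} give $v_j\ge\bar c$. Hence $w_j\le\lambda/(a\bar c)\le1$, and
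\[
av_jw_j+b=b+\lambda\,\frac{\smin}{s_i}\,l_{ij}\le\bar c\le v_j ,
\]
which completes the induction. Summing over the players,
\[
\score(j)=bS+\lambda\,\smin\id(j).
\]
The final list is therefore sorted by ideal score.

\subsection*{Statement 2}
We use the following case of the product Ramsey theorem~\cite[Section 5.1]{grs}. Here $\binom Y2$ is the set of two-element subsets of $Y$.

\begin{lemma}[Product Ramsey theorem]\label{lem:ramsey}
For all positive integers $M,K$ there is an $L$ with the following property. If $|Y|=L$ and $\binom Y2^M$ is coloured with $K$ colours, then there are four-element sets $Y_1,\dots,Y_M\subseteq Y$ such that $\binom{Y_1}2\times\dots\times\binom{Y_M}2$ is monochromatic.
\end{lemma}

Suppose that a deterministic private protocol $1$-converges. We prove that $M-1\le M^*$.

\paragraph{Inputs and traces.}
For $x,y\in[0,1]^M$, let $(x,y)$ denote the input with $l_{1p}=x_p$, $l_{2p}=1-y_p$ and all other likabilities $0$. Then $\id(p)=1+x_p-y_p$. The input has \emph{type $0$} if $x_q<y_q$ for all $q$. It has \emph{type $p$}, for $p\in[M]$, if $x_p>y_p$ and $x_q<y_q$ for all $q\ne p$. On an input of type $p$, post $p$ is the unique best post and must finish on top.

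The \emph{trace} of an execution records, for each round,
\begin{itemize}
\item the list at the end of the round;
\item whether player 1 has Voting Power $1$ after regeneration;
\item the post she votes for, if any, and whether that vote is exhausting.
\end{itemize}
The number of possible traces is bounded in terms of $M$ and $R$.

An element of $\binom Y2^M$, with $Y\subset[0,1]$, determines one input of each type $0,\dots,M$, by taking its $q$-th pair as $\{x_q,y_q\}$. Colour the element by the sequence of the $M+1$ resulting traces. For a large enough finite $Y$, Lemma~\ref{lem:ramsey} gives sets
\[
Y_q=\{g_q^0<g_q^1<g_q^2<g_q^3\}\qquad(q\in[M])
\]
and traces $T_0,\dots,T_M$ such that every input of type $\sigma$ with $x,y\in\prod_qY_q$ has trace $T_\sigma$.

Let $Q=\prod_q\{g_q^0,g_q^2\}$ and $\hat y=(g_1^3,\dots,g_M^3)$. For $x\in Q$ the input $(x,\hat y)$ has type $0$. Let $C(x)\in\mathbb R^R$ list what player 1 spends in each round on this input. Let $W$ be the linear span of the differences $C(x')-C(x)$ with $x,x'\in Q$.

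\paragraph{A lower bound on $\dim W$.}
Let $p_0$ be the final top post of $T_0$. We claim that for each $p\ne p_0$ there is a linear form $\phi_p$ on $\mathbb R^R$ such that
\begin{equation}\label{eq:phi}
\phi_p(C(x'))>\phi_p(C(x))\qquad\text{for all }x,x'\in Q\text{ with }x'_p>x_p .
\end{equation}
The final lists of $T_p$ and $T_0$ differ. Let $r$ be the first round after which their lists differ. Choose posts $q,q'$ such that, after round $r$, post $q$ is above $q'$ in $T_p$ and below it in $T_0$. Let $\phi_p$ add the coordinates of those rounds up to $r$ in which player 1 votes for $q$ in $T_0$, and subtract those in which she votes for $q'$.

Take $x,x'$ as in \eqref{eq:phi}, and obtain $y$ from $\hat y$ by changing coordinate $p$ to $g_p^1$. Then $(x,y)$ has type $0$ and $(x',y)$ has type $p$. On the four inputs $(x,y)$, $(x',y)$, $(x,\hat y)$ and $(x',\hat y)$, the players read the same lists in rounds $1,\dots,r$. As the protocol is private, the following hold in these rounds.
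\begin{itemize}
\item Players $2,\dots,N$ cast the same votes, at the same costs, on $(x,y)$ and on $(x',y)$.
\item Player 1 votes on $(x,y)$ as she does on $(x,\hat y)$, and on $(x',y)$ as she does on $(x',\hat y)$.
\end{itemize}
So after round $r$, the score of $q$ minus the score of $q'$ equals
\[
s_1\phi_p(C(x))+\Delta\ \text{ on }(x,y),\qquad s_1\phi_p(C(x'))+\Delta\ \text{ on }(x',y),
\]
for one and the same $\Delta$. The first number is at most $0$ and the second is at least $0$. They are not both $0$, since the common previous list would break both ties in the same way. This proves \eqref{eq:phi}.

Now let $(\alpha_p)_{p\ne p_0}$ be real numbers, not all zero. Choose $x,x'\in Q$ with $x'_p>x_p$ when $\alpha_p\ge0$ and $x'_p<x_p$ when $\alpha_p<0$. By \eqref{eq:phi},
\[
\sum_{p\ne p_0}\alpha_p\,\phi_p\bigl(C(x')-C(x)\bigr)>0 .
\]
Hence the $M-1$ forms $\phi_p$ are linearly independent on $W$, and $\dim W\ge M-1$.

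\paragraph{An upper bound on $\dim W$.}
Let $m$ be the number of non-exhausting votes of player 1 in $T_0$. In each round, her Voting Power after regeneration is either $1$, or its previous value minus her previous spending plus $\rho$. Her spending is either $0$, or her Voting Power, or the cost of one of the $m$ non-exhausting votes. The trace specifies which alternative holds. By induction on the round, $C(x)$ is the image of these $m$ costs under an affine map that depends only on $T_0$. Therefore $\dim W\le m$.

Clearly $m\le R$. A non-exhausting vote costs at least $b$, so $mb\le B$ by Lemma~\ref{lem:budget}. If $mb=B$, all $m$ costs equal $b$ for every $x\in Q$. Then $W=\{0\}$, contradicting $\dim W\ge M-1\ge1$. Hence $mb<B$, and $M-1\le m\le M^*$.

\paragraph{Randomized protocols.}
The set $Y$ can be chosen from $M$ and $R$ alone, and the proof uses only the finitely many inputs $(x,y)$ with $x,y\in Y^M$. If a randomized protocol succeeds with probability one on each of them, some fixed choice of all coins succeeds on all of them. The argument applies to the resulting deterministic protocol. \qed

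\begin{remark}\label{rem:gap}
Statement 2 cannot be extended to $M=M^*+1$. Let $N=M=M^*+1$, with unit stakes and unlimited attention. Player $i$ skips post $i$. She votes for the other posts with the rounds and constants that Appendix~\ref{app:proc} prescribes for $M-1$ posts, using $(1+l_{iq}-l_{ii})/2$ in place of $l_{iq}$. Post $q$ then ends with score
\[
(M-1)\Bigl(b+\frac\lambda2\Bigr)+\frac\lambda2\Bigl(\id(q)-\sum_il_{ii}\Bigr),
\]
so the protocol $M$-converges. Nor can Statement 1 be extended in general. If $M^*=R$, players with attention span one never reach post $R+1$.
\end{remark}

\section{Calibrated voting procedure}\label{app:proc}
The ledger is unchanged. Player $i$ proceeds as follows.
\begin{enumerate}
\item From the public parameters, compute
\begin{gather*}
\bar c=\min\{B/M,\ 1/2\},\qquad\lambda=\min\{\bar c-b,\ a\bar c\},\\
\tau_j=\max\Bigl\{j,\ 1+\Bigl\lceil\frac{j\bar c-1}{\rho}\Bigr\rceil\Bigr\}\qquad(j\in[M]).
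\end{gather*}
\item In each round, compute from her own earlier ballots her Voting Power $v$ after regeneration.
\item If the round is not one of $\tau_1,\dots,\tau_M$, abstain.
\item Otherwise, vote for the highest post $p$ that she has not voted for, with weight
\[
w=\frac{\lambda\,\smin}{a\,s_i\,v}\;l_{ip}.
\]
\end{enumerate}

\end{document}
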